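\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\title{Three-dimensional copulas with prescribed correlations\\
from one random sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Devroye and Letac showed that for $k\geq 1/2$, every correlation matrix of
order three is attained by three random variables with the beta distribution
$\beta_{k,k}$. We give a short proof: project one rotation invariant random
vector of the plane on three directions, and multiply the last projection by
a random sign. We also check that the bound $1/2$ cannot be lowered.
\end{abstract}

\section{Introduction}

To simulate a normal vector with correlation matrix $R$, one writes the
entries of $R$ as scalar products of unit vectors and projects a standard
normal vector on each of them. With other margins, even the existence of a
joint law is in question. Following Devroye and Letac (2010), say that a law
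$\mu$ on $\mathbb{R}$ is \textit{$n$-universal} if each element of
$\mathcal{R}_n$, the set of positive semi-definite matrices of order $n$ with
unit diagonal, is the correlation matrix of a random vector whose $n$ margins
are $\mu$. Their theorem concerns the laws
$$
\beta_{k,k}(du)=\frac{u^{k-1}(1-u)^{k-1}}{B(k,k)}\,\mathbf{1}_{(0,1)}(u)\,du,
$$
the value $k=1$ corresponding to copulas.

\vspace{4mm}\noindent\textbf{Theorem 1.1.}
If $k\geq 1/2$, then $\beta_{k,k}$ is 3-universal.

\vspace{4mm}
For $k\geq 1$ the normal recipe is known to carry over, because the centered
beta law is then a margin of a rotation invariant law on $\mathbb{R}^3$.
It cannot give the whole theorem. By Archimedes' theorem such a margin is a
scale mixture of centered uniform laws, hence unimodal, whereas $\beta_{k,k}$
is U-shaped for $k<1$. In this range a matrix of rank three has to be reached
from a rotation invariant law on the plane. Two methods have been used.

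The first goes through extreme points. Devroye and Letac (2010) reduce the
problem to matrices of rank at most two by Carath\'eodory's theorem and the
results of Ycart (1985). They then inscribe an ellipse in a hexagonal section
of the cube, and identify the margins by Mellin transforms. H\"urlimann (2014)
uses the same reduction to get closed formulas when $k=1$. Devroye and Letac
(2015) combine rotation invariant laws with a bound on the rank of the extreme
points of $\mathcal{R}_n$, and reach $n\leq 5$ for $k\geq 1/2$ and $n\leq 9$
for copulas. These dimensions are optimal for $k=1/2$ (Phillips, 2026) and for
$k=1$ (Wang and Zhang, 2026).

The second goes through conditioning. One chooses elliptical laws for $(X,Y)$
and $(X,Z)$, finds the conditional laws of $Y$ and $Z$ given $X$, and couples
them so as to produce the required partial correlation. Kurowicka and Cooke
(2006, Section 4.4.6) do this for copulas. The conditional construction of Joe
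(2006) leads to the margins of spherical laws on $\mathbb{R}^{n-1}$, a class
which for $n=3$ contains the laws of Theorem 1.1 after centering. This is the
closest earlier work, and the observation that $n-1$ dimensions suffice belongs
to it.\footnote{The descriptions of the two works of 2006 and of the paper of
2015 rest on recollection and on the accounts in Wang, Wang and Wang (2019),
Phillips (2026) and Wang and Zhang (2026). No proof below depends on them.}

The proof in this note needs neither extreme points nor conditional laws, and
it treats singular and nonsingular matrices alike. We keep the normal recipe,
but push the third unit vector into the plane of the first two. It gets
shorter, say of length $t$. We restore its length to get the right margin, and
recover the factor $t$ in the correlations as the mean of a random sign.
The proof consists of the two lemmas of Section 2 and formula (\ref{XYZ}).
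Section 4 is a complement on $k<1/2$.

We write the elements of $\mathcal{R}_3$ as
\begin{equation}\label{R}
R=\left[\begin{array}{ccc}1&r&q\\r&1&p\\q&p&1\end{array}\right].
\end{equation}
The map $u\mapsto 2u-1$ preserves correlations, so we may replace
$\beta_{k,k}$ by its image $\nu_k$. This is the symmetric law with density
proportional to $(1-u^2)^{k-1}$ on $(-1,1)$. Its variance is denoted by
$\sigma^2$.

\section{Facts about $\mathcal{R}_3$ and rotation invariant laws}

\noindent\textbf{Lemma 2.1.}
If the matrix (\ref{R}) is in $\mathcal{R}_3$, there are unit vectors $x,y,z$
of $\mathbb{R}^2$ and a number $t\in[0,1]$ such that
$$
r=\langle x,y\rangle,\qquad q=t\langle x,z\rangle,\qquad p=t\langle y,z\rangle.
$$

\noindent\textbf{Proof.}
$R$ is the Gram matrix of three unit vectors of
$\mathbb{R}^3=\mathbb{R}^2\times\mathbb{R}$, for instance the rows of
$R^{1/2}$. After a rotation, the first two are $(x,0)$ and $(y,0)$. Write the
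third as $(tz,h)$ with $\|z\|=1$ and $t\geq 0$. Then $t\leq 1$, since
$t^2+h^2=1$. $\square$

\vspace{4mm}
The next fact is classical. The law of $W$ is the one that Devroye and Letac
(2010) use in polar coordinates; for $k=1$ see also Perlman and Wellner (2011).

\vspace{4mm}\noindent\textbf{Lemma 2.2.}
If $k\geq 1/2$, there is a random vector $W=(U,V)$ such that for all unit
vectors $x,y$ of $\mathbb{R}^2$,
$$
\langle x,W\rangle\sim\nu_k,\qquad
\mathbb{E}(\langle x,W\rangle\langle y,W\rangle)=\sigma^2\langle x,y\rangle.
$$

\noindent\textbf{Proof.}
For $k=1/2$, take $W$ uniform on the unit circle, so that $U$ has density
$\pi^{-1}(1-u^2)^{-1/2}$. For $k>1/2$, give $W$ the density
$C(1-u^2-v^2)^{k-3/2}$ on the unit disk; this is integrable since $k-3/2>-1$.
Integrating out $v=s\sqrt{1-u^2}$ shows that $U$ has density
$$
(1-u^2)^{k-1}\times C\int_{-1}^1(1-s^2)^{k-3/2}\,ds .
$$
In both cases $U\sim\nu_k$ and $W$ is rotation invariant, so that
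$\langle x,W\rangle\sim\nu_k$. Also $(U,V)\sim(-V,U)$, whence
$\mathbb{E}(U^2)=\mathbb{E}(V^2)=\sigma^2$ and $\mathbb{E}(UV)=0$. This gives
the second formula. $\square$

\section{Construction}

\noindent\textsc{Two particular cases.}
If $t=1$ in Lemma 2.1, the projections of $W$ on $x,y,z$ already have
correlation matrix $R$. This is the law that Devroye and Letac (2010) obtain
for singular matrices. For $n=2$ they recall another standard device: if $X$ is
symmetric and $\epsilon$ is an independent sign, then $\epsilon X\sim X$, and
the correlation of $X$ and $\epsilon X$ is $\mathbb{E}(\epsilon)$.
Lemma 2.1 says that these two devices together reach all of $\mathcal{R}_3$.

\vspace{4mm}\noindent\textsc{The general case: proof of Theorem 1.1.}
Take $x,y,z,t$ from Lemma 2.1 and $W$ from Lemma 2.2. Let $\epsilon$ be
independent of $W$ and equal to $\pm1$ with probabilities $(1\pm t)/2$, so that
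$\mathbb{E}(\epsilon)=t$. Put
\begin{equation}\label{XYZ}
X=\langle x,W\rangle,\qquad Y=\langle y,W\rangle,\qquad
Z=\epsilon\,\langle z,W\rangle .
\end{equation}
By Lemma 2.2 and the symmetry of $\nu_k$, all three variables have law $\nu_k$.
In particular they are centered with variance $\sigma^2$. Moreover
$$
\mathbb{E}(XY)=\sigma^2\langle x,y\rangle=\sigma^2r,\quad
\mathbb{E}(XZ)=\sigma^2t\langle x,z\rangle=\sigma^2q,\quad
\mathbb{E}(YZ)=\sigma^2t\langle y,z\rangle=\sigma^2p .
$$
Their correlation matrix is therefore $R$. $\square$

\vspace{4mm}\noindent\textsc{Comments about simulation.}
Let $a=(p-qr)/\sqrt{1-r^2}$ if $|r|<1$. If $|r|=1$, then $p=qr$ and we let
$a=0$. In Lemma 2.1 one can take $x=(1,0)$, $y=(r,\sqrt{1-r^2})$ and
$tz=(q,a)$. Thus $t=\sqrt{q^2+a^2}$, which is the multiple correlation
coefficient of $Z$ on $(X,Y)$, and (\ref{XYZ}) reads
$$
X=U,\qquad Y=rU+\sqrt{1-r^2}\,V,\qquad Z=\epsilon\,(qU+aV)/t,
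$$
with $Z=\epsilon U$ if $t=0$. For $k>1/2$ and $0\leq u\leq1$ we have
$\Pr(\|W\|>u)=(1-u^2)^{k-1/2}$. Hence $\|W\|$ can be generated as
$(1-\xi^{2/(2k-1)})^{1/2}$ with $\xi$ uniform on $(0,1)$, as in Ulrich (1984).
An exact sample takes at most three uniform variables: one for the radius, one
for the angle and one for the sign.

\vspace{4mm}\noindent\textsc{Comments about other margins.}
Let $n\geq3$ and let $\mu$ be a margin of a rotation invariant law on
$\mathbb{R}^{n-1}$, with finite positive variance. Any $n-1$ vectors of
$\mathbb{R}^n$ lie in a hyperplane, so the same proof, with a random sign on
the last coordinate only, shows that $\mu$ is $n$-universal. This recovers the
class considered by Joe (2006).

\section{The use of fourth moments for excluding $k<1/2$}

The moment method of Wang, Wang and Wang (2019), applied by Phillips (2026) to
the arcsine law, takes a few lines when $n=3$. It gives the converse of
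Theorem 1.1.

\vspace{4mm}\noindent\textbf{Proposition 4.1.}
Let $k>0$. If $\beta_{k,k}$ is 3-universal, then $k\geq 1/2$.

\vspace{4mm}\noindent\textbf{Proof.}
The matrix (\ref{R}) with $p=q=r=-1/2$ has eigenvalues $0,3/2,3/2$, so it is in
$\mathcal{R}_3$. Let $(X,Y,Z)$ have this correlation matrix and margins
$\nu_k$. Then $\mathbb{E}((X+Y+Z)^2)=0$, and $Z=-X-Y$ almost surely. With
$Q=X^2+XY+Y^2$ we get
$$
X^2+Y^2+Z^2=2Q,\qquad X^4+Y^4+Z^4=2Q^2 .
$$
The inequality $\mathbb{E}(Q^2)\geq(\mathbb{E}Q)^2$ thus becomes
$\mathbb{E}(X^4)\geq\frac32\sigma^4$. Since $X^2$ is beta distributed with
parameters $1/2$ and $k$,
$$
\sigma^2=\frac{1}{2k+1},\qquad \mathbb{E}(X^4)=\frac{3}{(2k+1)(2k+3)} .
$$
Hence $2(2k+1)\geq 2k+3$, that is, $k\geq 1/2$. $\square$

\section{References}

\noindent
\textsc{Devroye, L. and Letac, G.} (2010)
``Copulas in three dimensions with prescribed correlations''
arXiv:1004.3146.

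\vspace{3mm}\noindent
\textsc{Devroye, L. and Letac, G.} (2015)
``Copulas with prescribed correlation matrix''
\textit{In Memoriam Marc Yor, S\'eminaire de Probabilit\'es XLVII},
Lecture Notes in Math., \textbf{2137}, Springer, 585--601.

\vspace{3mm}\noindent
\textsc{H\"urlimann, W.} (2014)
``A closed-form universal trivariate pair-copula''
\textit{J. Statist. Distributions Appl.}, \textbf{1}, article 7.

\vspace{3mm}\noindent
\textsc{Joe, H.} (2006)
``Range of correlation matrices for dependent random variables with given
marginal distributions''
\textit{Advances in Distribution Theory, Order Statistics, and Inference},
Birkh\"auser, Boston, 125--142.

\vspace{3mm}\noindent
\textsc{Kurowicka, D. and Cooke, R. M.} (2006)
\textit{``Uncertainty Analysis with High Dimensional Dependence Modelling.''}
Wiley, Chichester.

\vspace{3mm}\noindent
\textsc{Perlman, M. D. and Wellner, J. A.} (2011)
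``Squaring the circle and cubing the sphere: circular and spherical copulas''
\textit{Symmetry}, \textbf{3}, 574--599.

\vspace{3mm}\noindent
\textsc{Phillips, C.} (2026)
``Two short proofs of incompatibility for correlation matrices''
arXiv:2609.14610.

\vspace{3mm}\noindent
\textsc{Ulrich, G.} (1984)
``Computer generation of distributions on the $m$-sphere''
\textit{Appl. Statist.}, \textbf{33}, 158--163.

\vspace{3mm}\noindent
\textsc{Wang, B., Wang, R. and Wang, Y.} (2019)
``Compatible matrices of Spearman's rank correlation''
\textit{Statist. Probab. Lett.}, \textbf{151}, 67--72.

\vspace{3mm}\noindent
\textsc{Wang, R. and Zhang, Z.} (2026)
``The exact dimensional threshold for Spearman rank-correlation compatibility''
arXiv:2609.16278.

\vspace{3mm}\noindent
\textsc{Ycart, B.} (1985)
``Extreme points in convex sets of symmetric matrices''
\textit{Proc. Amer. Math. Soc.}, \textbf{95}, 607--612.

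\end{document}
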